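# Robustness Cannot Be Certified Subnetwork by Subnetwork: An Exponential Barrier for ℓ∞ Verification at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard deterministic guarantees of ℓ∞ robustness are assembled from parts: a verifier bounds the outputs of a subnetwork and uses those bounds to analyze later layers. We prove that this approach can require exponential resources, however the network is designed or trained. For every fixed radius $\epsilon>0$ we construct a classification task in $[0,1]^d$ that a polynomial-size ReLU network solves perfectly at radius $0.45$. On this task, no network of size $\exp(d^{c\epsilon})$ can be certified at radius $\epsilon$ with accuracy noticeably above that of a constant classifier. Here $c>0$ is an absolute constant. The bound is unconditional and holds at every depth. It covers interval propagation and layerwise ℓ∞-Lipschitz architectures with arbitrary real weights. It also covers linear relaxations with input-dependent intermediate bounds, and branch and bound, with $d^{c\epsilon}$ bits of precision and running time $\exp(d^{c\epsilon})$.

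## 1 Introduction

A classifier is certifiably robust at an input when one can prove that no small perturbation changes its prediction. For the ℓ∞ threat model, such proofs usually follow the structure of the network. Interval propagation passes bounds from one layer to the next [1]. Linear relaxations use those bounds to replace activations by inequalities [2, 3, 4]. Complete verifiers add case splits [5]. Networks are then trained so that these procedures succeed.

Craig, Andle, Nowak and Yasaei Sekeh [6] ask when robustness of an initial subnetwork, together with dependencies between layers, guarantees robustness of the whole network. They propose sufficient conditions. A more basic question is whether robustness can always be established in such a modular way. If a task has a small robust network, does it also have a small network whose robustness follows from facts about its parts?

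Existing results leave this open. Certifiable networks are universal approximators, but the known constructions have exponential size [7, 8]. Verifying a given network is NP-hard [9], and convex relaxations are loose on many trained networks [10]. Neither fact excludes a different small network that solves the same task and is easy to verify.

We show that such a network need not exist, even if most of the radius is given up.

> *For every constant factor, there is a task with a small robust network on which certifying the optimal radius to within that factor, by passing bounds between subnetworks, takes exponential resources for every network.*

Throughout, "exponential" means $\exp(d^{\Omega(1)})$.

**Contributions** (1) We **define a certificate model** that contains the main deterministic ℓ∞ verifiers and allows a different proof at every input. (2) We **prove an unconditional exponential lower bound** in this model, at every depth and for every constant loss in radius. With polynomial resources, the loss can be as large as $\Omega(\log d/\log\log d)$. (3) We show that **a loss of $O(d)$ always suffices**, even for interval propagation.

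## 2 Subnetwork Certificates

**Notations** A *network* is a list of functions $f_1,\dots,f_N:[0,1]^d\to\mathbb R$, called *units*. The list includes the $d$ input coordinates and the output $F$. The prediction is $+1$ if $F>0$ and $-1$ otherwise. We assume nothing about how the units are computed. The *box* of radius $\epsilon$ around $z^0$ is $\{z\in[0,1]^d:\|z-z^0\|_\infty\le\epsilon\}$. We write $\log$ for the base-two logarithm.

**Definition 1** (Claim). Fix an integer $t\ge1$. A *claim* is a statement about a point $z$ of the form
$$\sigma(z)\ \Longrightarrow\ \pm f_j(z)\le u ,$$
where $u\in[-\infty,\infty)$ and $\sigma$ is a conjunction of at most $t$ conditions $f_l>0$ or $f_l\le0$. With $u=-\infty$, the claim *refutes* $\sigma$. The $2d$ *input claims* are $\pm z_j\le\pm z^0_j+\epsilon$.

**Definition 2** (Certificate). A *term* is a function $H=c_0+\sum_lc_lf_l$ involving at most $t$ units, with $|c_0|\le M$ and $|c_lf_l|\le M$ on $[0,1]^d$. A claim is *derived* by giving at most $M$ terms such that, at every $z\in[0,1]^d$ where the claim is false:

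1. the terms sum to $-1$;
2. each term is nonnegative if its *premises* hold at $z$.

The premises of a term are a list of at most $t$ input claims or earlier claims. A *$(t,M)$-certificate* at $z^0$ is a sequence of at most $M$ derived claims. The last claim refutes $F\le0$ if the label is $+1$, and refutes $F>0$ if the label is $-1$.

By induction, every claim in a certificate holds on the box, so certificates are sound. The claims, their order and all coefficients may depend arbitrarily on $z^0$. The *$(t,M)$-certified accuracy* is the probability that a labeled example has such a certificate.

One special case is used repeatedly. If a claim is a logical consequence of $t$ earlier claims, it is derived by the single term $H=-1$, for which condition 2 is vacuous. We call this a *local step*. It puts no restriction on weights or precision, and it allows a subnetwork with at most $t/2$ inputs to be analyzed exactly, however complicated that subnetwork is.

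**Theorem 1.** *There is an absolute constant $p_0$ with the following property. Let $L\ge3$ be an integer and $p\ge\max(p_0,L^{50})$ a prime. Put*
$$d=p^{175L+1},\qquad k=\lfloor p^{1/24}\rfloor .$$
*There is an explicit distribution $\mathcal D$ on $[0,1]^d\times\{\pm1\}$, with equally likely labels, such that:*

**(a)** *A ReLU network of size $d^{O(1)}$ computes a function $F^*$ that is $1$-Lipschitz in $\ell_\infty$ and classifies the whole support of $\mathcal D$ robustly at radius $0.45$. The exponent is absolute.*

**(b)** *For every network with $N$ units, every $\epsilon\ge1/L$, and all positive integers $t,M$ with $t\log(NM)\le k$, the $(t,M)$-certified accuracy at radius $\epsilon$ is at most $\frac12+2^{-k}$.*

**(c)** *A network of size at most $2^p$, with affine, absolute value, minimum and maximum gates, computes the same $F^*$. Interval propagation certifies it at radius $0.45$ on the whole support.*

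For $\epsilon\le1/3$ and $L=\lceil1/\epsilon\rceil$, we have $k\ge d^{\epsilon/10^4}$. By (c), the obstruction is one of size rather than expressiveness. All proofs are in the appendix.

### 2.1 The hard task

Put $s=175L$, $\Sigma=\mathbb F_p^s$, $q=|\Sigma|$ and $K=\lfloor p^{1/3}\rfloor$. A *word* is an element of $\Sigma^p$, with positions indexed by $\mathbb F_p$.

**The alphabet:** Identify $\Sigma$ with $\mathbb K^{7L}$, where $\mathbb K$ is the field of order $p^{25}$. Let $T$ be the transition matrix of the random walk with step
$$(v,vu,\dots,vu^{7L-1}),\qquad u,v\in\mathbb K\text{ uniform}.$$
This is the small-bias construction of [11]. The matrix $T$ is symmetric. Each nontrivial character has as its eigenvalue the fraction of $u\in\mathbb K$ that are roots of some nonzero polynomial of degree below $7L$. Hence
$$\|Tg\|_2\le p^{-24}\|g\|_2\qquad\text{whenever }\mathbb Eg=0. \tag{1}$$
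Symbols $a,b$ are *adjacent* if $T(a,b)>0$; in particular, every symbol is adjacent to itself. Let $\rho$ be the graph distance. A ball of radius $L$ contains at most $p^{50L}\le\sqrt q$ symbols.

**The classes:** Let $A$ be the multiplicity code consisting of the words
$$x_i=\big(P(i),P'(i),\dots,P^{(s-1)}(i)\big),\qquad P\in\mathbb F_p[X],\quad\deg P<Ks .$$
By Hermite interpolation, $|A|=q^K$, and any $K$ positions of a uniform codeword are independent and uniform.

Let $B$ consist of the words $y$ with $\max_i\rho(x_i,y_i)\ge L$ for every $x\in A$. The fraction of words outside $B$ is at most $q^{K-p/2}\le2^{-p}$.

Embed words in $[0,1]^d$, where $d=pq$, by
$$e(x)_{i,a}=\min\{\rho(x_i,a)/L,\,1\}.$$
With probability $1/2$ each, $\mathcal D$ draws a uniform point of $e(A)$ with label $+1$ or a uniform point of $e(B)$ with label $-1$. The two classes are at ℓ∞ distance $1$. On the other hand,
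$$x_i,y_i\text{ adjacent}\quad\Longrightarrow\quad|e(x)_{i,a}-e(y)_{i,a}|\le1/L\ \text{ for all }a. \tag{2}$$

**Rectangles:** We study sets of pairs $(x,y)$, where $e(x)$ is the center of a box and $e(y)$ is a point at which a claim fails. A *rectangle* is a product of two sets of words. A *triangle* is a set of pairs whose rows are linearly ordered by inclusion. Its columns are then linearly ordered too.

**Definition 3** (Spread set). A nonempty set $Z$ of words is *$(I,\Gamma,D)$-spread* if its words agree on the positions in $I$, and
$$\Pr_{z\in Z}[z_J=v]\le(\Gamma/q)^{|J|}$$
for every $J$ disjoint from $I$ with $1\le|J|\le D$ and every $v\in\Sigma^J$.

A rectangle is *violated* if, at some position, both sides are constant and the two symbols are not adjacent. It is *live* if, for some $I$, both sides are $(I,p^6,2k^7)$-spread and their symbols are adjacent at every position in $I$.

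Theorem 1(b) rests on two lemmas.

**Lemma 1.** *Let $X\subseteq A$ and $Y\subseteq\Sigma^p$, and let $\Delta\subseteq X\times Y$ be a triangle containing no live rectangle. One can delete at most $2^{-k^2}|A|$ words from $X$ and at most $2^{-k^2}q^p$ words from $Y$, and partition the remaining product into at most $2^{3k^3}$ rectangles, so that every part meeting $\Delta$ is violated.*

**Lemma 2.** *Put $\eta=2^{-k^6}$. For every live rectangle $X\times Y$ there is a linear functional $\tilde{\mathbb E}$ on functions of $(x,y)\in X\times Y$ with these properties.*

*(i) $\tilde{\mathbb E}1\ge2/3$. If $|f|,|g|\le1$, then $|\tilde{\mathbb E}[f(x)g(y)]|\le2\sqrt{\mathbb E_X|f|\;\mathbb E_Y|g|}$.*

*(ii) Every rectangle $R\subseteq X\times Y$ has $\tilde{\mathbb E}1_R\ge-\eta$. If $R$ is violated, then $|\tilde{\mathbb E}1_R|\le\eta$.*

*(iii) For the live rectangle $A\times\Sigma^p$, we have $\tilde{\mathbb E}f(x)=\mathbb E_Af$ and $\tilde{\mathbb E}g(y)=\mathbb E_{\Sigma^p}g$.*

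**Intuition:** The classes are far apart, but on any $K$ positions a random codeword can be coupled with a random word so that all symbols are adjacent. Lemma 2 gives a functional that imitates such a coupling on all positions, up to error $\eta$. If one functional were used for a whole certificate, its error could be multiplied at every step, and only shallow derivations would be ruled out. Lemma 1 prevents this growth. It replaces the history of each claim by an exact partition whose size does not depend on that history.

**Question:** Can every efficient robust classifier be made certifiable if enough of the radius is given up?

### 2.2 Further Theoretical Insights

The answer is yes.

**Theorem 2.** *Let $0<r\le1$ and $\lambda=r/(2d+1)$. Suppose a Boolean circuit of size $S$ computes $h:\mathbb R^d\to\{\pm1\}$ on the grid $\lambda\mathbb Z^d\cap[-1,1]^d$. There is a ReLU network of size $\mathrm{poly}(S,d,1/r)$ with the following property. Whenever $h$ is constant on the ℓ∞ ball of radius $r$ around $z^0\in[0,1]^d$, interval propagation certifies the label $h(z^0)$ at radius $\lambda/5$.*

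For comparison, let $L\to\infty$ in Theorem 1 and choose $p$ between $L^{100}$ and $2L^{100}$. Then $L=\Theta(\log d/\log\log d)$, and $k\ge\log^3d$ for large $L$. The worst-case factor lost by polynomial-size certification therefore lies between $\Omega(\log d/\log\log d)$ and $O(d)$.

## 3 Verifiers and Analysis

We now check that standard verifiers produce certificates in the sense of Definition 2. Take as units all pre-activations, all post-activations and all partial sums in the affine layers. Their number is polynomial in the size of the network.

**Interval propagation:** Each bound follows from at most four bounds on the inputs of one gate. It is therefore a local step, and $t=4$, $M=O(N)$ suffice. The weights and scalar activations are arbitrary.

**Layerwise Lipschitz networks:** In GroupSort networks, ℓ∞-distance networks and SortNet [12, 13], the guarantee comes from propagating $|f_j(z)-f_j(z^0)|\le\epsilon$. Write sorting as a circuit of comparators and maxima as binary trees. Then every inference is a local step.

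**Linear relaxations:** CROWN, DeepPoly and the triangle linear program [2, 3, 10] bound a unit $f$ through an identity
$$u_0-f=\sum_j\lambda_j\ell_j,\qquad\lambda_j\ge0 .$$
Each $\ell_j\ge0$ is an input constraint, or an inequality for one activation that is valid given two earlier bounds. The affine layers hold identically and need no terms.

We say that the verifier has *precision $\beta$* if two conditions hold. First, its multipliers, coefficients and bounds, and the values of the units, have magnitude at most $2^\beta$. Second, it reports $u=u_0+\tau$ with outward rounding $\tau\ge2^{-\beta}$. Then
$$\frac{f-u}{\tau}+\sum_j\frac{\lambda_j\ell_j}{\tau}=-1$$
derives $f\le u$ with terms of magnitude $2^{O(\beta)}$. Infeasibility proofs with margin $2^{-\beta}$ have the same form.

Bounds may be recomputed repeatedly and in any order. Relaxations of constant-size groups of neurons [4] are covered by adding the signed sums of each possible group as units.

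**Branch and bound:** Consider a tree of splits on signs of units, with the preceding methods applied at its nodes [5]. Suppose it has $S$ leaves. We use the size-to-width argument of [14].

Start with the hypothesis $\sigma$ that the prediction is wrong. At each split, first treat the child with fewer leaves, adding its sign condition $\chi$ to $\sigma$. Closing that child refutes $\sigma\wedge\chi$. Then treat the other child under $\sigma$ alone, using this refutation as a premise wherever $\neg\chi$ is needed. Each added hypothesis at least halves the number of leaves, so $t=O(1)+\log S$ suffices.

**Corollary 1.** *There is an absolute $c>0$ such that the following holds for every $\epsilon\in(0,1/3]$ and infinitely many $d$. Some task in $[0,1]^d$ has a polynomial-size ReLU network with perfect robust accuracy at radius $0.45$. Yet the verifiers above certify accuracy at most $\frac12+o(1)$ at radius $\epsilon$ on every network, as long as*

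- *the network size and the number of verifier operations per input are at most $\exp(d^{c\epsilon})$, and*
- *all linear relaxations have precision $\beta\le d^{c\epsilon}$.*

Indeed, these assumptions give $t\log(NM)=O(d^{2c\epsilon})\le k$ for small $c$.

## 4 Related Work

The networks of Theorem 1(a) are robust with a positive margin, so every initial subnetwork is semirobust in the sense of Craig et al. [6]. Our lower bound concerns the cost of proving robustness from facts about subnetworks. It does not address their mutual-information hypotheses.

The closest results on certified networks concern expressiveness or the cost of construction. Baader et al. [7] prove universality under interval analysis, and Wang et al. [8] show that constructing such approximators is computationally hard. Other work rules out exact analysis of certain simple functions [15, 16]. Zhang et al. [13] prove limitations of particular ℓ∞-Lipschitz architectures, including a depth bound obtained by counting. Goujon [17] proves universality under spectral norm constraints without controlling size. To our knowledge, Theorem 1 is the first unconditional size separation between ℓ∞-robust and certifiable networks that holds at any depth, for any constant loss in radius, and against input-dependent relaxations and branching.

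Our methods come from complexity theory. Interval propagation is a monotone computation, and the analogous cost of propagating unknown Boolean values is known from hazard-free circuits [18]. We take triangles and the successive deletion of exceptional rows and columns from Garg, Göös, Kamath and Sokolov [19]. Their index gadget has bounded diameter, so it does not supply an arbitrarily large gap in radius. Lemma 1 treats both sides symmetrically, which lets us use an expander of large diameter.

The decomposition behind Lemma 2 follows the approach of Göös et al. [20] and Kothari, Meka and Raghavendra [21]. Bounded independence was used for monotone lower bounds by Harnik and Raz [22], and recently for lower bounds on fixed linear and semidefinite formulations [23]. The decoder in Appendix A.5 uses ideas of Kopparty [24] and of Kalev and Ta-Shma [25].

## 5 Conclusion

**Discussion** A small robust network need not have any small counterpart that standard verifiers can certify. On our task, the gap survives changes of training method, architecture and depth, as well as a reduction of the radius by any constant factor. The result is asymptotic and its constants are poor. It gives no numerical bound for image benchmarks.

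**Looking ahead** We do not know whether the loss for polynomial-size certification can be polynomial in $d$. Our model also leaves out semidefinite relaxations over all neurons, linear programs of unbounded precision, and randomized smoothing.

## A Proofs

Throughout, $p_0$ is sufficiently large. In particular,
$$s\le p^{1/6},\qquad 3p\le q\le2^k,\qquad 3k^7\le K,\qquad 1+p\ln q\le p^2 .$$

### A.1 Peeling and patterns

**Peeling.** Let $Z$ be a set of words agreeing on $I$, and let $p^2<\Gamma<q$. While the remaining set is nonempty and not $(I,\Gamma,D)$-spread, choose by a fixed rule a pair $(J,v)$ that violates Definition 3. Remove all remaining words with $z_J=v$, and say that these words are *assigned* $J$. The final *residue* is empty or spread.

Each removal with a given $J$ shrinks the set by a factor of at most $1-(\Gamma/q)^{|J|}$. Since $|Z|\le q^p$, the number of values $v$ used with this $J$ is at most
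$$1+p\ln q\,(q/\Gamma)^{|J|}\le(\delta q)^{|J|},\qquad\delta=p^2/\Gamma. \tag{3}$$

**Patterns.** A *pattern* is a sequence of disjoint nonempty sets of positions. Each set has at most $D$ elements and is owned by Alice or Bob. The *size* of the pattern is its total number of positions.

There are at most $(3p)^n$ patterns of size $n$. To see this, list the positions in order, and mark each as continuing a set, starting a set of Alice, or starting a set of Bob.

Fix a pattern of size $n$ and a player who owns at least $n/2$ of its positions. Suppose that, on each set $J$ this player owns, a word must take one of at most $(\delta q)^{|J|}$ values. The allowed values may depend on the pattern and on the word's values on earlier sets. Counting set by set, the number of possible assignments to the $n$ positions is at most
$$(q\sqrt\delta)^n. \tag{4}$$

### A.2 Proof of Lemma 1

Use $\Gamma=p^6$ and $D=2k^7$, so that $\sqrt\delta=p^{-2}$.

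For $x\in X$, let $X^x$ be the set of $x'\in X$ whose row of $\Delta$ contains the row of $x$. Define $Y^y$ in the same way using columns. Then
$$(x,y)\in\Delta\quad\Longrightarrow\quad X^x\times Y^y\subseteq\Delta. \tag{5}$$
Call $x$ *settled at $I$* if $\{x'\in X^x:x'_I=x_I\}$ contains an $(I,\Gamma,D)$-spread set. Make the same definition for $y$.

Fix $I$ and a value on $I$, and let $Z$ be the set of unsettled words of $X$ with that value. Then $Z$ has no spread subset, because a member of such a subset with the smallest row would be settled. Peeling therefore exhausts $Z$ and assigns a set $J$ to each of its words. The same holds for $Y$.

Alice holds $x$ and Bob holds $y$. Starting from $I=\emptyset$, they repeat the following:

- If $x$ is unsettled at $I$, Alice adds its assigned set to $I$.
- Otherwise, if $y$ is unsettled at $I$, Bob adds its assigned set to $I$.
- If both are settled, they stop.

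The added sets form a pattern.

Delete $x$ if there is a pattern of size $n\in[k^2,k^2+D]$ with two properties: Alice owns at least half of its positions, and each of her sets is the one assigned to $x$ at the union of the earlier sets. Delete words $y$ by the corresponding rule.

Since $n\le K$, the $n$ positions are uniform under both $A$ and $\Sigma^p$. By (3) and (4), the deleted words form at most a fraction
$$\sum_{n\ge k^2}(3p)^np^{-2n}\le2^{-k^2}$$
of $A$, and likewise of $\Sigma^p$.

For the remaining pairs, the process stops with $|I|<k^2$. Otherwise, consider the first prefix of size at least $k^2$. One player owns at least half of it, and that player's word would have been deleted.

Group the remaining pairs by their pattern and by $x_I,y_I$. Each group is defined by separate conditions on $x$ and on $y$, so it is a rectangle. The number of groups is at most
$$\sum_{n<k^2}(3pq^2)^n\le2^{3k^3}.$$

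Suppose a group contains $(x,y)\in\Delta$. Both words are settled at $I$. By (5), $\Delta$ contains a rectangle whose sides are spread, with values $x_I$ and $y_I$. This rectangle is not live, so $x_i$ and $y_i$ are nonadjacent for some $i\in I$. Hence the group is violated. ∎

### A.3 Proof of Lemma 2

Let $I_0$ witness that $X\times Y$ is live. We ignore the positions in $I_0$, so all sets of positions below avoid $I_0$. Put $\kappa(a,b)=qT(a,b)-1$ and $D=k^7$. Define
$$\tilde{\mathbb E}H=\sum_{|S|\le D}\ \mathbb E_{x\in X,\,y\in Y}\Big[H(x,y)\prod_{i\in S}\kappa(x_i,y_i)\Big].$$

**Parts (i) and (iii).** For $|f|\le1$, define a function on $\Sigma^S$ by
$$f^S(v)=q^{|S|}\,\mathbb E_X\big[f(x)1\{x_S=v\}\big].$$
With respect to the uniform measure on $\Sigma^S$, we have $\|f^S\|_1\le\mathbb E_X|f|$. Spreadness gives $\|f^S\|_\infty\le p^{6|S|}$. Define $g^S$ similarly.

Let $T_0$ be $T$ minus the averaging operator. The summand for $S$, applied to $f(x)g(y)$, equals $\langle f^S,T_0^{\otimes S}g^S\rangle$. By (1), its absolute value is at most
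$$p^{-24|S|}\|f^S\|_2\|g^S\|_2\le p^{-18|S|}\sqrt{\mathbb E_X|f|\;\mathbb E_Y|g|}. \tag{6}$$
There are at most $p^n$ sets of size $n$, so summing (6) proves (i). For $A\times\Sigma^p$, the function $1^S$ is constant on both sides and $T_01=0$. This proves (iii).

**Decomposing a rectangle.** Let $R=X'\times Y'\subseteq X\times Y$. Put $w=k^6$ and $\Gamma=p^{22}$, so that $\sqrt\delta=p^{-10}$. Alice and Bob hold $(x,y)\in R$. They start with current sets $X',Y'$ and $I=\emptyset$. A round goes as follows.

1. Alice peels her current set. If $x$ is assigned a set $J$, she announces $J$ and keeps the words removed together with $x$. Otherwise she keeps the residue and passes.
2. If Alice passed, Bob does the same.
3. If a set $J$ was announced, both add it to $I$ and restrict their current sets to their own word's value on $J$.

They *finish* if both pass, and *abort* as soon as $|I|\ge w$. Each player's current set is determined by the pattern so far and by that player's own values on $I$.

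**Aborted plays.** An aborted pattern has size $n$ with $w\le n\le w+D\le2k^7$. The pairs producing it form a rectangle, because each announcement or pass is a condition on one word, given the earlier pattern.

By (3), (4) and the spreadness of $X$ and $Y$, one side of this rectangle has relative size at most
$$(q\sqrt\delta)^n(p^6/q)^n=p^{-4n}$$
in $X$ or $Y$. By (i), the total absolute contribution of aborted plays to $\tilde{\mathbb E}1_R$ is at most
$$\sum_{n\ge w}(3p)^n\cdot2p^{-2n}\le\tfrac83\,4^{-w}. \tag{7}$$

**Finished plays.** The other pairs are partitioned into rectangles $X''\times Y''$ whose sides are $(I,\Gamma,D)$-spread, with $|I|<w$. Such a rectangle contributes its relative size in $X\times Y$ times
$$\sum_{\substack{S\cap I=\emptyset\\|S|\le D}}\gamma_S\sum_{\substack{S'\subseteq I\\|S'|\le D-|S|}}\ \prod_{i\in S'}\kappa(x_i,y_i),\qquad\gamma_S=\mathbb E_{X''\times Y''}\prod_{i\in S}\kappa(x_i,y_i).$$
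Here $\gamma_\emptyset=1$. The argument for (6), with $\Gamma$ in place of $p^6$, gives $|\gamma_S|\le p^{-2|S|}$.

For $|S|\le D-w$, the inner sum is complete and equals
$$\omega=\prod_{i\in I}qT(x_i,y_i)\ge0 .$$
The corresponding $\gamma_S$ sum to at least $2/3$, so these terms have a nonnegative total.

If $R$ is violated, its violated position lies outside $I_0$. That position is constant on $X''$ and $\Gamma<q$, so it must belong to $I$. In this case $\omega=0$.

For $|S|>D-w$, the inner sum has absolute value at most $q^w$, since $|\kappa|\le q-1$. These terms total at most
$$\tfrac13\,q^w4^{-(D-w)}\le\tfrac13\,2^{-(k-2)w}\le\tfrac13\,4^{-w}$$
in absolute value. The relative sizes of the finished rectangles sum to at most one. Together with (7), the total error is at most $3\cdot4^{-w}\le\eta$. This proves (ii). ∎

### A.4 Proof of Theorem 1(b)

Let $A^+$ be the set of $x\in A$ for which $e(x)$ has a certificate, and fix one certificate for each. By repeating the last claim, we may assume that all have length $M$.

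The *type* of a claim is all its data except the number $u$. There are at most $(2N+1)^{t+1}\le2^{4k}$ types. For $r\le M$ and a type $\tau$, let
$$\Delta_{r,\tau}=\{(x,y)\in A^+\times\Sigma^p:\ \text{claim $r$ for $x$ has type $\tau$ and is false at }e(y)\}.$$
Its nonempty rows are superlevel sets of one function on one set, so it is a triangle.

Say that a set of pairs is *explained* on a product if that product has a partition into at most $2^{3k^3}$ rectangles in which every part meeting the set is violated.

By (2), the pairs $(x,y)$ for which an input claim around $e(x)$ fails at $e(y)$ are explained on $A\times\Sigma^p$. It suffices to partition by the $q^2$ values of $(x_i,y_i)$ at the relevant position.

We construct decreasing sets $X_r\subseteq A$ and $Y_r\subseteq\Sigma^p$, starting from $X_0=A$ and $Y_0=\Sigma^p$, such that every $\Delta_{r,\tau}$ is explained on $X_r\times Y_r$. It is enough to prove that
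$$\Delta_{r,\tau}\cap(X_{r-1}\times Y_{r-1})\quad\text{contains no live rectangle.} \tag{8}$$
We then apply Lemma 1 for each type and make all the resulting deletions.

**Proof of (8).** Suppose it contains a live rectangle $X\times Y$, and take $\tilde{\mathbb E}$ from Lemma 2. Let $H_j(x,y)$ be the value at $e(y)$ of the $j$-th term in the derivation of claim $r$ for $x$, padding with zero terms. The claim is false throughout $X\times Y$, so
$$\sum_{j\le M}\tilde{\mathbb E}H_j=-\tilde{\mathbb E}1\le-\tfrac23. \tag{9}$$

Fix $j$. Split $X$ according to the units used in term $j$ and the indices and types of its premises. This gives $2^{O(k^2)}$ classes. Within each class, take the common refinement of the at most $t$ partitions that explain those premises. Since $t\le k$ and $M\le2^k$, this produces at most $2^{4k^4}$ pairs $(j,R)$ in total.

Each rectangle $R$ is either violated, or all premises of the term hold throughout $R$. In the second case $H_j\ge0$ on $R$. After normalizing the units, we can write on $R$
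$$H_j(x,y)=\sum_{l=0}^tc_l(x)\psi_l(y),\qquad\psi_0=1,\quad|\psi_l|\le1,\quad|c_l|\le M .$$
Put $\xi=2^{-5k^4}$. We show that
$$\tilde{\mathbb E}[H_j1_R]\ge-3(t+1)M\xi. \tag{10}$$
By integrating over level sets, Lemma 2(ii) extends to products $f(x)g(y)$ of $[0,1]$-valued functions supported on the sides of $R$.

If $R$ is violated, split each $c_l$ and $\psi_l$ into positive and negative parts. This gives $|\tilde{\mathbb E}[H_j1_R]|\le4(t+1)M\eta$, which implies (10).

Otherwise $H_j\ge0$ on $R$. Partition the columns of $R$ into at most $(3/\xi)^t\le2^{6k^5}$ cells on which every $\psi_l$ varies by at most $\xi$. Let $\bar y$ be a fixed representative of the cell of $y$.

On each cell, $H_j(x,\bar y)$ is a function of $x$ with values in $[0,(t+1)M]$. Hence
$$\tilde{\mathbb E}[H_j(x,\bar y)1_R]\ge-(t+1)M\,2^{6k^5}\eta\ge-(t+1)M\xi .$$
The difference $H_j(x,y)-H_j(x,\bar y)$ is a sum of $t$ products $c_l(x)(\psi_l(y)-\psi_l(\bar y))$. By Lemma 2(i), it contributes at most $2tM\xi$ in absolute value. This proves (10).

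Summing (10) gives
$$\sum_j\tilde{\mathbb E}H_j\ge-2^{4k^4}\cdot3(k+1)2^k\cdot2^{-5k^4}>-\tfrac23 ,$$
which contradicts (9). This proves (8) and completes the construction.

**The accuracy bound.** On each side, the deleted fraction is at most $M2^{4k}2^{-k^2}\le2^{5k-k^2}$. Put
$$Y^-=\{y:F(e(y))\le0\},\qquad U=A^+\cap X_M,\qquad V=Y^-\cap Y_M .$$
The last claim is false throughout $U\times V$. This rectangle is therefore a disjoint union of at most $2^{3k^3}$ violated rectangles.

Apply Lemma 2 to $A\times\Sigma^p$, using the identity
$$1_U(x)+1_V(y)=1+1_{U\times V}-1_{U^c\times V^c}.$$
Parts (ii) and (iii) give
$$\frac{|U|}{|A|}+\frac{|V|}{q^p}\le1+(2^{3k^3}+1)\eta .$$
By soundness, every certified negative example comes from $Y^-$. Also $|Y^-\cap B|/|B|\le|Y^-|/q^p+2^{-p}$. The certified accuracy is thus at most
$$\tfrac12\Big(1+(2^{3k^3}+1)\eta+2\cdot2^{5k-k^2}+2^{-p}\Big)\le\tfrac12+2^{-k}.\qquad∎$$

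### A.5 Proof of Theorem 1(a) and (c)

Define
$$F^*(z)=0.47-\min\{\operatorname{dist}_\infty(z,e(A)),\,0.49\}.$$
This function is $1$-Lipschitz. It is at least $0.02$ within distance $0.45$ of $e(A)$, and it equals $-0.02$ within distance $0.45$ of $e(B)$.

For (c), compute the distance directly as a minimum over codewords of a maximum over coordinates. The size is $O(dq^K)\le2^p$. Around a positive example, interval propagation bounds the distance above by $0.45$. Around a negative example, it bounds the distance below by $0.55$. This proves (c).

For (a) we need a decoder.

**Decoding.** Given $W\subseteq\Sigma$ with $|W|\le p^{50L+1}$, we find in time $q^{O(1)}$ a list of codewords that contains every codeword whose symbols all lie in $W$.

Put $h=\lfloor\sqrt p\rfloor$. The number of monomials of degree at most $h$ in $s$ variables satisfies
$$q\ge\binom{h+s}{s}\ge p^{s/3}>|W| .$$
Linear algebra therefore gives a nonzero polynomial $Q_0(Y_0,\dots,Y_{s-1})$ of degree at most $h$ that vanishes on $W$.

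Obtain $Q_{l+1}$ by differentiating $Q_l$ in the highest-indexed variable $Y_{j_l}$ on which it depends. Since $h<p$, this reaches a nonzero constant within $h$ steps.

Write $Q[P]=Q(P,P',\dots,P^{(s-1)})$. For $\deg P<Ks$, each $Q_l[P]$ has degree below $hKs\le p$. If all symbols of the codeword of $P$ lie in $W$, then $Q_0[P]$ vanishes on $\mathbb F_p$ and so is zero. Consequently there are $l$ and $i\in\mathbb F_p$ with
$$Q_l[P]=0,\qquad Q_{l+1}[P](i)\ne0 .$$

Write $P=\sum_nP_n(X-i)^n$ and $j=j_l$. The symbol at position $i$ determines $P_0,\dots,P_j$. For $n\ge1$, the coefficient of $(X-i)^n$ in $Q_l[P]$ is
$$Q_{l+1}[P](i)\,\frac{(j+n)!}{n!}\,P_{j+n}$$
plus a function of $P_0,\dots,P_{j+n-1}$. The displayed multiplier is nonzero when $j+n<p$, so the coefficients of $P$ can be recovered one at a time.

Trying every $l$, every $i$ and every initial symbol gives at most $hpq$ candidates, each computed in time $q^{O(1)}$.

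**The network.** For a threshold $\vartheta\in(0.49,0.51)$, put
$$W=\{a\in\Sigma:\ z_{i,a}<\vartheta\text{ for some }i\}.$$
Suppose $\|z-e(x)\|_\infty\le0.49$ for a codeword $x$. Then every $x_i$ lies in $W$. Moreover, $z_{i,a}<\vartheta$ forces $\rho(x_i,a)<L$, so $|W|\le p^{50L+1}$.

Hence a Boolean circuit of size $d^{O(1)}$, reading the bits $1\{z_{i,a}<\vartheta\}$, can output a nonempty list of points of $e(A)$ that includes all those within $0.49$ of $z$. It outputs a default codeword when $W$ is too large. A ReLU network simulates this circuit exactly on Boolean inputs. It then computes $F^*(z)$ from $z$ and the list, using absolute values, maxima and minima.

It remains to obtain the bits continuously. Choose $2d+1$ disjoint open intervals in $(0.49,0.51)$. For each interval, build one copy of the network above, with the threshold replaced by a ramp across that interval.

For any $z$, at least $d+1$ intervals contain no coordinate of $z$. The corresponding copies receive Boolean inputs and output exactly $F^*(z)$. The median of all the copies, computed by a sorting network, is therefore $F^*(z)$. The total size is $d^{O(1)}$. ∎

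### A.6 Proof of Theorem 2

For $j=0,\dots,2d$, build a copy that rounds each coordinate down to $j\lambda+r\mathbb Z$ and evaluates the circuit for $h$. Implement the comparison with each cut point by a ramp of half-width $\lambda/5$, written as $\mathrm{ReLU}(1-\mathrm{ReLU}(\cdot))$ of an affine function. Clip the output of each copy to $[-1,1]$ in the same way, and sum the outputs.

Interval propagation is exact on these ramps and clips, because they are compositions of monotone scalar maps.

The cut points of the different copies are distinct points of $\lambda\mathbb Z$. Each coordinate of $z^0$ is within $2\lambda/5$ of at most one of them. For at least $d+1$ copies, therefore, every ramp is constant on the box of radius $\lambda/5$.

In those copies, all later intervals are single points. Their rounded inputs are within $r$ of $z^0$, so they output $h(z^0)$. The remaining copies, at most $d$ in number, have output intervals inside $[-1,1]$. The interval for the sum thus lies entirely on the side of zero given by $h(z^0)$. ∎
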